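# HOW MUCH OF THE BOOKING HISTORY MATTERS? SECOND-ORDER ASYMPTOTICS FOR REVENUE MANAGEMENT WITH POOLED DEMAND

Claude

*Autonomous unpublished manuscript*

We study network revenue management when capacity is proportional to $k$ and demand is the superposition of $k$ independent copies of a point process with finite variance and no fixed arrival times. An optimal policy may then depend on the whole booking history. Under either of two regularity conditions, which admit mixed Poisson demand and Markov-modulated demand with positive rates, we prove that the optimal expected revenue is $k\beta-\gamma\sqrt k+o(\sqrt k)$. Here $\beta$ is the linear programming bound, and $\gamma$ is the value of a Gaussian program with finitely many stages that depends on demand only through its means and covariances. For any $\varepsilon>0$, a policy that raises each allocation once, using linear regression forecasts, is asymptotically within $\varepsilon\sqrt k$ of optimal. Without regularity we obtain upper and lower bounds. We also show by example that means and covariances then need not determine the $\sqrt k$ term, and that this term need not exist.

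## 1. INTRODUCTION

Cooper (2002) showed that allocations taken from one linear program (LP) are asymptotically optimal for very general arrival processes. His main non-Poisson construction superposes $k$ independent copies of an arbitrary point process. We call each copy a *source*. One can think of it as a firm or travel agency whose requests are dependent across time and across products. The seller observes the pooled requests, but not which source made them.

Cooper notes that optimal decisions in his model may depend on the entire history. His allocation policy ignores that history, whereas his re-solving policy calls for the conditional mean of future demand given all of it. For pooled demand, this mean is an average over all ways of attributing past requests to sources. We ask how much of this information is worth using. It can affect revenue only at order $\sqrt k$, so the task is to find the $\sqrt k$ term of the optimal value and the statistics needed to attain it.

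The sharpest earlier results concern cases in which the seller can nearly match a clairvoyant. Gallego and van Ryzin (1997) bound the loss by $O(\sqrt k)$ for Poisson demand. Reiman and Wang (2008) reduce it to $o(\sqrt k)$ for time-homogeneous demand. Jasin and Kumar (2012), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain bounded loss, the last under concentration conditions that permit some dependence. When classes stop booking at different times, however, every policy can fall short of the clairvoyant by order $\sqrt k$, and that benchmark no longer identifies the best policy. For other models of dependent demand, Aouad and Ma (2022), Jiang (2023), and Li et al. (2024) give constant-factor or first-order guarantees. To our knowledge, the second-order optimal value has not been determined for general pooled demand.

Our main result, Proposition 2, determines it for sources that satisfy one of the regularity conditions of §2. The network is arbitrary, and the LP may be degenerate or have several optima. The limit problem has one stage for each time at which a class stops booking. It is a Gaussian network version of the static models of Littlewood (1972) and Brumelle et al. (1990), even though classes may arrive simultaneously. Its value is approached by policies that forecast linearly from finitely many cumulative counts. Under the first regularity condition, we also show that the exact conditional mean of future demand is within a bounded distance of the linear forecast, in mean square, uniformly in $k$.

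These conclusions do not follow from a central limit theorem for demand, because exact arrival times can carry information that disappears in the Gaussian limit. We exhibit two sources with the same Gaussian limit and different $\sqrt k$ terms. The central step is therefore to identify, for every source, the information that survives pooling.

That step has precedents in probability. Zabell (1980) and Holst (1981) study conditioning on finite-dimensional sums. The closest result we know is that of Harchaoui et al. (2020). Under integrability and spectral-gap assumptions, they expand a conditional mean given two unmatched samples, which corresponds to sources making exactly one request in each of two classes. From Johnson and Barron (2004) and Johnson (2019) we take the idea that a function of a sum that is nearly a sum of functions must be nearly linear. Lemma 1 is the inequality in Johnson (2019, Lemma 5.1), which builds on Dembo et al. (2001). The use of a differential equation for characteristic functions follows Tikhomirov (1980).

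Section 2 sets out the model, and §3 defines the Gaussian program and the policy. The limit theorems are in §4, the counterexamples are in §5, and §6 concludes.

## 2. PROBLEM FORMULATION

There are $m$ resources and $n$ classes. A class $j$ request pays $f_j\ge0$ and needs $a_{ij}\ge 0$ units of resource $i$. We write $A=(a_{ij})\neq0$, and $c>0$ is a capacity vector.

A source $\xi$ is a random finite set of requests $p=(s,j)\in(0,\tau]\times\{1,\dots,n\}$ with distinct times. We regard it as a counting measure. Thus $|\xi|$ is its number of requests, $\xi(h)=\sum_{p\in\xi}h(p)$, and $\delta_p$ consists of the single request $p$. The restrictions to times in $(0,t]$ and $(0,t)$ are $\xi^t$ and $\xi^{t-}$. Let $D_j(t)$ count the class $j$ requests up to time $t$, and put $\Lambda_j(t)=ED_j(t)$ and $\mu_j=\Lambda_j(\tau)$. Throughout we assume that

$$E|\xi|^2<\infty,\qquad \text{each }\Lambda_j\text{ is continuous},\qquad \text{each }\mu_j>0 .$$

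Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The $k$th problem has capacity $kc$ and demand $S_k=\xi_1+\dots+\xi_k$, with counts $D^{(k)}_j(t)$. A policy accepts or rejects a request at time $t$ on the basis of $H_t=\sigma(S_k^t)$. The vector $N$ of accepted requests must satisfy $AN\le kc$. The supremum of $E(f\cdot N)$ over policies is $v^{(k)}$. Independent randomization does not increase it.

The *closing time* of class $j$ is $T_j=\min\{t:\Lambda_j(t)=\mu_j\}$. Almost surely, no class $j$ request arrives after $T_j$. Let $t_1<\dots<t_q$ be the distinct closing times, and define $l(j)$ by $T_j=t_{l(j)}$.

Let $\mathcal H$ be the Hilbert space of square-integrable, mean-zero real functions of one source. It contains $d_j=D_j(\tau)-\mu_j$. For $g\in\mathcal H$, or a vector of such functions, put

$$G_k(g)=k^{-1/2}\sum_{a=1}^k g(\xi_a).$$

Two closed subspaces of $\mathcal H$ describe what can be learned by time $t$.

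* The *linear statistics* $L_t$ are the closed span of $D_j(s)-\Lambda_j(s)$ over all $j$ and $s\le t$.
* The *recoverable statistics* $O_t$ are those $u\in\mathcal H$ such that, for every $r\ge1$, the sum $u(\xi_1)+\dots+u(\xi_r)$ is almost surely a measurable function of $S_r^t$.

Both spaces increase with $t$. Let $O_{t-}$ be the closure of $\bigcup_{s<t}O_s$. Since $D_j(\cdot)$ is continuous in $L^2$, the times $s<t$ suffice to span $L_t$. Hence $L_t\subset O_{t-}\subset O_t$.

We call the source *regular* if it satisfies at least one of the following conditions.

**(R1)** Relative to its own history, the source has predictable intensities $\lambda_j(s)$. There are deterministic integrable functions $\nu_j$ and a constant $\kappa\in(0,1]$ such that $\lambda_j(s)\le\nu_j(s)$ always, and $\lambda_j(s)\ge\kappa\nu_j(s)$ whenever $\xi^{s-}=\emptyset$.

**(R2)** (a) $P(\xi=\emptyset)>0$. (b) Given the number and classes of the requests, their times have a joint density. (c) There is a constant $C$ such that $E(|\xi|\,\xi(B))\le C\,P(|\xi|=\xi(B)=1)$ for all Borel sets $B$.

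Condition (R1) covers nonhomogeneous Poisson processes, finite-state Markov-modulated Poisson processes with positive rates, and renewal processes with hazard rate bounded above and away from zero. Condition (R2) covers mixed Poisson demand with rates $\Theta_j\nu_j(s)$, for any nonnegative random vector $\Theta$ with finite second moments.

## 3. THE POLICY

Let $\beta=\max\{f\cdot x:Ax\le c,\ 0\le x\le\mu\}$. A solvable LP has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). We fix one, with primal solution $x^*$, and set

$$I=\{i:(Ax^*)_i=c_i\},\qquad J_0=\{j:x_j^*=0\},\qquad J_1=\{j:x_j^*=\mu_j\}.$$

The remaining classes form the set $J$. Strict complementarity means that $f=\rho A+\alpha-\omega$, where $\rho,\alpha,\omega$ are positive on $I,J_1,J_0$, respectively, and zero elsewhere.

Suppose that demand is $k\mu+\sqrt k\,z$ and sales are $kx^*+\sqrt k\,y$. Then

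$$(Ay)_i\le0\ \ (i\in I),\qquad y_j\ge0\ \ (j\in J_0),\qquad y_j\le z_j\ \ (j\in J_1). \tag{1}$$

Under (1), every summand on the right side of the following identity is nonnegative:

$$\Psi(y,z)\equiv\alpha\cdot z-f\cdot y=\sum_{i\in I}\rho_i(-Ay)_i+\sum_{j\in J_0}\omega_jy_j+\sum_{j\in J_1}\alpha_j(z_j-y_j). \tag{2}$$

Let $V=(V_1,\dots,V_q)$ be one of the chains $L=(L_{t_l})$, $O^-=(O_{t_l-})$, or $O=(O_{t_l})$, and let $P_l$ be the orthogonal projection onto $V_l$. Let $X=(X_1,\dots,X_q)$ be centered Gaussian with the same covariance as $(P_1d,\dots,P_qd)$, and put $Z=X_q$. The $n$-vectors $X_l$ have independent increments and represent successive forecasts of $Z$. Since $d_j\in L_{T_j}$, the entry $Z_j$ is known at stage $l(j)$.

A *plan* is an integrable random vector $Y$ such that $(Y,Z)$ satisfies (1) and each $Y_j$ is a function of $X_1,\dots,X_{l(j)}$. Define

$$\gamma(V)=\inf_{\text{plans}}E(-f\cdot Y)=\inf_{\text{plans}}E\,\Psi(Y,Z). \tag{3}$$

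Taking $Y_j=Z_j\wedge0$ on $J_1$ and $Y_j=0$ elsewhere shows that $0\le\gamma(V)<\infty$. Note that $\gamma(L)$ depends on the source only through the mean and covariance functions of $D(\cdot)$.

The policy withholds a small part of each LP allocation until shortly before the class closes. It is specified by the following data, none of which depends on $k$:

* review times $s_l\in(t_{l-1},t_l)$, where $t_0=0$;
* $n$-vectors $w_l$ with entries in $O_{s_l}$;
* Lipschitz functions $y_j:\mathbb R^{n\,l(j)}\to[-K,K]$, for some constant $K$.

The allocation of class $j$ starts at $b_j^0=\lfloor(kx_j^*-K\sqrt k)^+\rfloor$. At time $s_{l(j)}$ it is raised to

$$b_j=\Big\lfloor\Big(kx_j^*+\sqrt k\,y_j\big(G_k(w_1),\dots,G_k(w_{l(j)})\big)\Big)^+\Big\rfloor ,$$

which is a function of the observed history. A request is *approved* if the number of earlier approvals in its class is below the current allocation. An approved request is accepted if the remaining resources suffice. We write $R^{(k)}$ for the revenue.

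We call this a *regression policy* if each entry of $w_l$ is a finite linear combination of centered counts $D_j(s)-\Lambda_j(s)$ with $s\le s_l$. Its forecasts are then affine functions of finitely many points on the pooled booking curves.

## 4. ASYMPTOTIC RESULTS

We first determine what the pooled history reveals.

**LEMMA 1.** *Let $k\ge2$, let $\Phi$ be a square-integrable, symmetric, complex function of $\xi_1,\dots,\xi_k$, and put $u(\xi_1)=E(\Phi\mid\xi_1)-E\Phi$. Then $\|u\|^2\le k^{-1}\operatorname{Var}\Phi$ and, for $1\le r\le k$,*

$$E\Big|E(\Phi\mid\xi_1,\dots,\xi_r)-E\Phi-\sum_{a=1}^ru(\xi_a)\Big|^2\le\frac{r(r-1)}{k(k-1)}\operatorname{Var}\Phi .$$

PROOF. In the orthogonal Hoeffding decomposition of $\Phi$, all terms involving exactly $s$ sources have the same squared norm $\sigma_s^2$. Thus $\operatorname{Var}\Phi=\sum_{s\ge1}\binom ks\sigma_s^2$ and $\|u\|^2=\sigma_1^2$. The left side above equals $\sum_{s=2}^r\binom rs\sigma_s^2$, and $\binom rs/\binom ks\le r(r-1)/(k(k-1))$ for $2\le s\le r$. □

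The next lemma says that a sum orthogonal to the recoverable statistics is asymptotically independent of the entire history. It needs no regularity.

**LEMMA 2.** *Let $g\in\mathcal H$ be orthogonal to $O_t$. For any measurable complex functions $F_k$ with $|F_k|\le1$,*

$$E\big(F_k(S_k^t)\,e^{\mathrm iG_k(g)}\big)-e^{-\|g\|^2/2}\,EF_k(S_k^t)\to0 .$$

PROOF. Put $\Phi_k=F_k(S_k^t)e^{\mathrm i\theta G_k(g)}$ and $\psi_k(\theta)=E\Phi_k$. We claim that, for each fixed $\theta$,

$$\psi_k'(\theta)+\theta\|g\|^2\psi_k(\theta)\to0. \tag{4}$$

Let $u_k(\xi_1)=\sqrt k\,(E(\Phi_k\mid\xi_1)-\psi_k(\theta))$. Lemma 1 gives $\|u_k\|\le1$, and symmetry gives $\psi_k'(\theta)=\mathrm iE(u_kg)$. Every subsequence has a further subsequence along which $u_k$ converges weakly to some $u$ and $\psi_k(\theta)$ converges to some $\psi$. It suffices to prove (4) along such a subsequence.

Fix $r$, and write $g_r=\sum_{a\le r}g(\xi_a)$ and $M_k=E(\Phi_k\mid\xi_1,\dots,\xi_r)$. By independence of the sources, $e^{-\mathrm i\theta g_r/\sqrt k}M_k$ is a function of $S_r^t$. The same is therefore true of

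$$\sqrt k\big(e^{-\mathrm i\theta g_r/\sqrt k}M_k-\psi_k(\theta)\big)=\sqrt k\,(M_k-\psi_k(\theta))+\sqrt k\,\big(e^{-\mathrm i\theta g_r/\sqrt k}-1\big)M_k .$$

By Lemma 1, the first term on the right converges weakly in $L^2$ to $\sum_{a\le r}u(\xi_a)$, and $M_k\to\psi$ in $L^2$. The second term is dominated by $|\theta g_r|$, so it converges in $L^2$ to $-\mathrm i\theta\psi g_r$.

The square-integrable functions of $S_r^t$ form a weakly closed subspace. Hence $\sum_{a\le r}(u-\mathrm i\theta\psi g)(\xi_a)$ is a function of $S_r^t$. This holds for every $r$, so the real and imaginary parts of $u-\mathrm i\theta\psi g$ lie in $O_t$. Orthogonality gives $E(ug)=\mathrm i\theta\psi\|g\|^2$, which proves (4).

Now multiply (4) by $e^{\theta^2\|g\|^2/2}$ and integrate over $[0,1]$. Bounded convergence applies because $|\psi_k|\le1$ and $|\psi_k'|\le\|g\|$. We obtain $e^{\|g\|^2/2}\psi_k(1)-\psi_k(0)\to0$. □

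For regular sources, only linear statistics are recoverable.

**PROPOSITION 1.** (i) *If the source is regular, then $O_t=L_t$ for every $t$.*

(ii) *Suppose that (R1) holds. Let $M=\sum_j\int_0^\tau\nu_j(s)\,ds$, and let $\hat g$ be the projection of $g\in\mathcal H$ onto $L_t$. Then, for all $k$,*

$$\Big\|E\Big(\sum_{a=1}^kg(\xi_a)\,\Big|\,H_t\Big)-\sum_{a=1}^k\hat g(\xi_a)\Big\|_{2}\le\frac{4(1+\sqrt M)\,e^M}{\sqrt\kappa}\,\|g-\hat g\| .$$

PROOF. Write $\eta=\xi^t$ and $\eta_a=\xi_a^t$. We begin with (ii). The case $k=1$ is immediate, so let $k\ge2$. Subtracting $\hat g$, we may assume that $g\perp L_t$.

Let $F(S_k^t)$ be the conditional expectation in question, and let $\sigma$ be its $L^2$ norm. For configurations $x,x'$, define

$$u(x)=EF(x+\eta_2+\dots+\eta_k),\qquad U(x)=EF(x+\eta_3+\dots+\eta_k),$$
$$\Delta(x,x')=U(x+x')-u(x)-u(x').$$

An expectation that is not absolutely convergent is set to zero. By Lemma 1, $\|\Delta\|^2\equiv E\Delta(\eta_1,\eta_2)^2\le2\sigma^2/(k(k-1))$.

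Put $h(p)=u(\delta_p)-u(\emptyset)$. The pairs $(x,\delta_p)$ and $(x+\delta_p,\emptyset)$ have the same sum, so

$$u(x+\delta_p)-u(x)-h(p)=\Delta(x,\delta_p)-\Delta(x+\delta_p,\emptyset).$$

Adding the requests of $\eta$ in chronological order gives

$$u(\eta)-u(\emptyset)-\eta(h)=\sum_{p=(s,j)\in\eta}\big[\Delta(\eta^{s-},\delta_p)-\Delta(\eta^{s-}+\delta_p,\emptyset)\big]. \tag{5}$$

For a predictable integrand $\zeta$, we have

$$\Big\|\sum_{p\in\eta}\zeta(p)\Big\|_2\le(1+\sqrt M)\Big(E\sum_{p\in\eta}\zeta(p)^2\Big)^{1/2}. \tag{6}$$

Indeed, the compensated sum has second moment $E\int\zeta^2\lambda=E\sum\zeta^2$ (Brémaud 1981), and the compensator satisfies $(\int\zeta\lambda)^2\le M\int\zeta^2\lambda$.

Let $\nu$ be the measure on requests with densities $\nu_j$, restricted to $(0,t]$, and let $Q(B)=P(|\eta|=\eta(B)=1)$. Under (R1), $Q\ge\kappa e^{-M}\nu$. Moreover, given the source's history at any stopping time, it makes no further request with probability at least $e^{-M}$. Applying this at fixed times $s$ yields

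$$E\sum_{p\in\eta}\Delta(\eta^{s-},\delta_p)^2\le\int E\Delta(\eta^{s-},\delta_p)^2\,\nu(dp)\le e^M\!\int E\Delta(\eta,\delta_p)^2\,\nu(dp)\le\frac{e^{2M}}{\kappa}\|\Delta\|^2 .$$

Applying it at the successive request times, and then at time zero, yields

$$E\sum_{p\in\eta}\Delta(\eta^{s},\emptyset)^2\le e^ME\Delta(\eta,\emptyset)^2\le e^{2M}\|\Delta\|^2 .$$

By (6), the left side of (5) thus has norm at most $2(1+\sqrt M)e^M\kappa^{-1/2}\|\Delta\|$.

Next, $h\in L^2(Q)\subset L^2(\nu)$. Approximating $h$ by step functions and using (6) shows that $\eta(h)-E\eta(h)\in L_t$. Consequently,

$$\sigma^2=kE\big(g(\xi)u(\eta)\big)=kE\big(g(\xi)\,[u(\eta)-u(\emptyset)-\eta(h)]\big)\le2(1+\sqrt M)e^M\kappa^{-1/2}\,\|g\|\,k\|\Delta\| .$$

Since $k\|\Delta\|\le2\sigma$, this proves (ii). It also proves (i) under (R1): if $g\in O_t$ and $g\perp L_t$, then $\sigma=\sqrt k\|g\|$ is bounded in $k$, so $g=0$.

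Now assume (R2), whose three parts pass from $\xi$ to $\eta$. Let $u\in O_t$. Taking $r=1$ in the definition of $O_t$, we may write $u=u(\eta)$. Define $h$ and $Q$ as above. For each $r\ge2$ there is a function $U_r$ with $\sum_{a\le r}u(\eta_a)=U_r(S_r^t)$ almost surely. Restricting to the event that all $r$ sources make one request gives

$$U_r(\delta_{p_1}+\dots+\delta_{p_r})=ru(\emptyset)+\sum_ah(p_a)\qquad Q^{\otimes r}\text{-almost everywhere}.$$

By (b), $Q$ has a density. By (c), $\eta$ almost surely has no request where this density vanishes. Using (b) again, the last identity applies almost surely to $\eta$ on $\{|\eta|=r\}$.

By (a), we may also restrict to the event $\eta_2=\dots=\eta_r=\emptyset$, which gives $U_r(\eta)=u(\eta)+(r-1)u(\emptyset)$ almost surely. Comparing the two identities, we find that $u(\eta)=u(\emptyset)+\eta(h)$ almost surely.

Finally, $h\in L^2(Q)$, and every measurable $h'$ satisfies $E\eta(h')^2\le E(|\eta|\,\eta(h'^2))\le C\int h'^2\,dQ$. Approximating $h$ by step functions shows that $u\in L_t$. □

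Take $g$ to be centered future class $j$ demand. Part (ii) then says that, under (R1), the forecast in Cooper's re-solved LP differs from the least-squares linear forecast by $O(1)$ requests in root mean square.

We next evaluate the policy of §3. Let $(W,Z)$ be centered Gaussian with the covariance of $(w,d)$. Put $\hat Y_j=y_j(W_1,\dots,W_{l(j)})$, and define

$$\tilde Y_j=\hat Y_j^+\ \ (j\in J_0),\qquad\tilde Y_j=\hat Y_j\wedge Z_j\ \ (j\in J_1),\qquad\tilde Y_j=\hat Y_j\ \ (j\in J). \tag{7}$$

Let $\underline a$ and $\bar a$ be the smallest and largest positive entries of $A$.

**LEMMA 3.** *For every source, the policy of §3 satisfies*

$$\liminf_{k\to\infty}\frac{ER^{(k)}-k\beta}{\sqrt k}\ge E(f\cdot\tilde Y)-\frac{\max_jf_j}{\underline a}\sum_{i\in I}E(A\tilde Y)_i^+ .$$

PROOF. The number of class $j$ approvals is

$$\tilde N_j=\min\big\{b_j,\ D_j^{(k)}(\tau),\ b_j^0+D_j^{(k)}(\tau)-D_j^{(k)}(s_{l(j)})\big\}.$$

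We have $b_j-b_j^0\le2K\sqrt k+1$, whereas class $j$ demand after $s_{l(j)}<T_j$ grows linearly in $k$. The third term can therefore be dropped with probability tending to one. By the central limit theorem, $\tilde Y^k=(\tilde N-kx^*)/\sqrt k$ converges in distribution to $\tilde Y$. The bound $|\tilde Y_j^k|\le K+1+|G_k(d_j)|$ gives uniform integrability.

Charge each approved but rejected request to one resource that was insufficient for it. If $B_i>0$ requests are charged to resource $i$, then $(AN)_i>kc_i-\bar a$ and $(A\tilde N)_i\ge(AN)_i+\underline aB_i$. In all cases, then,

$$\underline a\,B_i\le(A\tilde N-kc)_i^++\bar a .$$

After division by $\sqrt k$, the expectation of the right side tends to $E(A\tilde Y)_i^+$ for $i\in I$ and to zero otherwise. The lemma follows because $R^{(k)}\ge f\cdot\tilde N-(\max_jf_j)\sum_iB_i$. □

We can now prove the main result.

**PROPOSITION 2.** (i) *For every source,*

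$$\gamma(O)\le\liminf_{k\to\infty}\frac{k\beta-v^{(k)}}{\sqrt k}\le\limsup_{k\to\infty}\frac{k\beta-v^{(k)}}{\sqrt k}\le\gamma(O^-).$$

(ii) *If the source is regular, then*

$$v^{(k)}=k\beta-\gamma(L)\sqrt k+o(\sqrt k),$$

*and for every $\varepsilon>0$ there is a regression policy with $\limsup_k\,(v^{(k)}-ER^{(k)})/\sqrt k\le\varepsilon$.*

PROOF. We first show how to implement a plan. Let $Y$ be a plan for $V=O^-$ or $V=L$, and fix $\delta>0$. Choose bounded Lipschitz functions $y_j$ with $E|y_j(X_1,\dots,X_{l(j)})-Y_j|<\delta$.

By the definition of $O_{t_l-}$, we can choose $s_l<t_l$ and $w_l$ so that $w_l$ is arbitrarily close to $P_ld$. When $V=L$, we can do so with finite linear combinations of counts. Realize $(W,X)$ as a jointly Gaussian vector with the covariance of $(w,P_1d,\dots,P_qd)$. If the approximations are close enough, then $E|\hat Y_j-Y_j|<2\delta$ for all $j$.

The map (7) is 1-Lipschitz in each coordinate and fixes $Y$, so $E|\tilde Y_j-Y_j|<2\delta$. Since $(AY)_i\le0$ on $I$, Lemma 3 gives

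$$\limsup_k\frac{k\beta-ER^{(k)}}{\sqrt k}\le E(-f\cdot Y)+C'\delta,$$

where $C'$ depends only on $A$ and $f$. This proves the last inequality in (i). It also shows that regression policies can attain a loss coefficient of at most $\gamma(L)+\varepsilon$.

For the first inequality, take $V=O$. Let $\gamma_*<\infty$ be the limit inferior, and pass to a subsequence attaining it. For each $k$, choose a policy within one unit of optimal, with sales $N^k$. Set

$$Y^k=(N^k-kx^*)/\sqrt k,\qquad X_l^k=G_k(P_ld),\qquad Z^k=X_q^k=G_k(d).$$

Then $(Y^k,Z^k)$ satisfies (1), and $E\Psi(Y^k,Z^k)\to\gamma_*$. Up to null sets, $X_l^k$ is $H_{t_l}$-measurable and $Y_j^k$ is $H_{T_j}$-measurable. By (2), the variables $(AY^k)_i$ for $i\in I$ and $Y_j^k$ for $j\in J_0\cup J_1$ are bounded in $L^1$.

The other coordinates may be unbounded when the LP has several optima, so we modify them. Let $A_{Ij}$ be column $j$ of $A$ restricted to the rows in $I$. Scan $J$ in order of nonincreasing closing time, and keep a class if its column is outside the span of those already kept. For a discarded class $j$, we can write $A_{Ij}=\sum_{j'}\theta_{jj'}A_{Ij'}$, with the sum over kept classes satisfying $T_{j'}\ge T_j$. Add $\theta_{jj'}Y_j^k$ to each such $Y_{j'}^k$, and replace $Y_j^k$ by zero.

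These changes preserve $(AY^k)_i$ for $i\in I$, the constraints (1), the value (2), and the measurability properties. The kept columns are linearly independent, so all of $Y^k$ is now bounded in $L^1$. Along a further subsequence, $(X^k,Y^k)$ converges in distribution to some $(X,Y)$, where $X$ has the Gaussian law of §3. The pair $(Y,Z)$ satisfies the closed constraints (1). By Fatou's lemma, $Y$ is integrable and $E\Psi(Y,Z)\le\gamma_*$.

Fix $l$. Any linear combination of the entries of $X_{l'}^k-X_l^k$, $l'>l$, has the form $G_k(g)$ with $g\perp O_{t_l}$. Apply Lemma 2, taking $F_k$ to be $\exp(\mathrm i\,\cdot)$ of a linear combination of the entries of $X_1^k,\dots,X_l^k$ and the $Y_j^k$ with $l(j)\le l$. The limiting joint characteristic function factors. Hence

$$(X_{l'}-X_l:\ l'>l)\quad\text{is independent of}\quad\big(X_1,\dots,X_l,\ (Y_j:\ l(j)\le l)\big).$$

It follows that $E(Y_j\mid X)$ depends only on $X_1,\dots,X_{l(j)}$. Since (1) and (2) are linear, $E(Y\mid X)$ is a plan of cost at most $\gamma_*$. This proves (i).

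For a regular source, the three chains coincide by Proposition 1, and (ii) follows. □

When the LP is nondegenerate, we can tell whether the $\sqrt k$ term vanishes without knowing any covariances.

**PROPOSITION 3.** *Suppose that the source is regular and that the submatrix $A_{IJ}$ is square and invertible. Put $\Gamma=A_{IJ}^{-1}A_{IJ_1}$. Then $v^{(k)}=k\beta-o(\sqrt k)$ if and only if $\Gamma_{jj'}=0$ for all $j\in J$ and $j'\in J_1$ with $T_j<T_{j'}$.*

PROOF. Let $y^\circ(z)$ equal $0$ on $J_0$, $z_{J_1}$ on $J_1$, and $-\Gamma z_{J_1}$ on $J$. It satisfies (1), and $\Psi(y^\circ(z),z)=0$. By (2) and invertibility, every $y$ satisfying (1) has $|y-y^\circ(z)|\le C''\Psi(y,z)$ for a constant $C''$. Measurability is preserved under $L^1$ limits, so $\gamma(L)=0$ exactly when $y^\circ(Z)$ is a plan. Since $X$ has independent increments, this means that

$$\sum_{j'\in J_1}\Gamma_{jj'}d_{j'}\in L_{T_j}\qquad\text{for every }j\in J. \tag{8}$$

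The stated condition implies (8). Conversely, suppose that $\Gamma_{jj'}\ne0$ and $T_j<T_{j'}$. By regularity, the source has positive probability of being empty, and positive probability of consisting of one class $j'$ request after $T_j$. The two events give the same history at $T_j$ but different values of the sum in (8). Hence (8) fails. □

In this case, a loss of order $\sqrt k$ is unavoidable exactly when a partly accepted class closes before a fully accepted class whose demand affects its LP allocation. The simplest instance has a closed form.

**Example 1.** Consider one leg and two classes, each needing one seat. Let $f_1>f_2>0$, $\mu_1<c<\mu_1+\mu_2$, and $T_2<T_1$. In (3) it is best to take $Y_1=Z_1\wedge(-Y_2)$. Given $X_1$, the variable $Z_1$ is normal, and its standard deviation is the distance from $d_1$ to $V_1$. Choosing $-Y_2$ is thus a normal newsvendor problem, whose solution gives

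$$\gamma(V)=f_1\,\varphi(z^*)\operatorname{dist}(d_1,V_1). \tag{9}$$

Here $\varphi$ is the standard normal density and $z^*$ is its $(1-f_2/f_1)$-quantile.

For instance, let demand be mixed Poisson with a common factor of mean one and variance $\vartheta$, and let class 1 book only after $T_2$. The projection of $d_1$ onto $L_{T_2}$ is $\vartheta\mu_1d_2/(1+\vartheta\mu_2)$. Therefore

$$v^{(k)}=k\beta-f_1\varphi(z^*)\Big(\mu_1+\frac{\vartheta\mu_1^2}{1+\vartheta\mu_2}\Big)^{1/2}\sqrt k+o(\sqrt k).$$

## 5. IS REGRESSION ALWAYS ENOUGH?

Pooled counts have a Gaussian limit for every source, so one might expect Proposition 2(ii) to hold without regularity. Two examples show that it does not. Both use the fares and the single leg of Example 1, with $\tau=2$. The first imitates the second moments of a Poisson process, in the spirit of Baddeley and Silverman (1984).

**Example 2.** Let $c=7$. Suppose first that the classes are independent Poisson processes, class 2 with rate 2 on $(0,1]$ and class 1 with rate 6 on $(1,2]$. By Proposition 2 and (9),

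$$(k\beta-v^{(k)})/\sqrt k\to\sqrt6\,f_1\varphi(z^*)>0 .$$

Now let the source have one of the following three types, with equal probabilities.

| Type | Class 2 requests | Class 1 requests |
|---|---|---|
| a | none | 6 |
| b | 3, with times summing to $0$ modulo 1 | 3 |
| c | 3, with times summing to $1/2$ modulo 1 | 9 |

Two of the class 2 times are independent and uniform on $(0,1]$, and they determine the third. The class 1 times are independent of these and of each other, and uniform on $(1,2]$.

The three class 2 times are pairwise independent and uniform. The class 2 and class 1 totals have means $2$ and $6$, second factorial moments $4$ and $36$, and product moment $12$. The mean and covariance functions are therefore those of the Poisson source.

However, three class 2 requests that do not all come from one source almost surely have a sum different from $0$ and $1/2$ modulo 1. At any time $s<1$, the seller can thus count the sources of types b and c that have made all three requests. Three times the type c count minus three times the type b count, once centered, defines a statistic in $O_s$. It converges to $d_1$ as $s\uparrow1$. So $d_1\in O_{1-}$, and Proposition 2(i) and (9) give $(k\beta-v^{(k)})/\sqrt k\to0$.

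In the second example, $(k\beta-v^{(k)})/\sqrt k$ has no limit. The source satisfies parts (a) and (b) of (R2).

**Example 3.** Let $c=1$, and add a class 3 with fare zero that needs one seat. For $r\ge1$, call $(1-2^{1-r},1-2^{-r}]$ slot $r$.

With probability $1/2$, a source makes no request in classes 1 and 3. For each $r\ge0$, it has type $r$ with probability $2^{-r-2}$. Type 0 makes one class 3 request in slot 1 and one class 1 request in $(1,2]$. Type $r\ge1$ makes two class 3 requests in slot $r$ and one in slot $r+1$. All times are independent and uniform on their intervals. If $C_r$ counts the class 3 requests in slot $r$, then

$$D_1(\tau)=\sum_{r\ge1}(-2)^{r-1}C_r . \tag{10}$$

Class 2 is an independent Poisson process. It arrives uniformly in slots $r_1<r_2<\cdots$ with means $\varepsilon_1=2,\varepsilon_2,\dots$, chosen below, and nowhere else. The *$\ell$th truncation* retains class 2 requests only in the first $\ell$ of these slots. For the source and for each truncation, $x^*=(1/4,3/4,0)$, so $\beta$ is the same.

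We first bound the loss for the $\ell$th truncation. Here class 2 closes at the end $t$ of slot $r_\ell$. Let $g$ equal $4(-1)^r$ on type $r$ and $-4/3$ otherwise. Direct calculation gives

$$Eg=0,\qquad E(gC_r)=0\ \ (r\ge1),\qquad E(gd_1)=1,\qquad\|g\|<3 .$$

Let $u\in O_t$. Its conditional mean given the type is a function $\bar u$ of $(C_1,\dots,C_{r_\ell})$, a vector with finitely many possible values. Given the types of any fixed number of sources, the law of their pooled history up to $t$ depends only on the sum of these vectors. By the definition of $O_t$, the sum of their values of $\bar u$ then depends only on that sum too.

Thus $\bar u$ respects every integer affine relation among the possible vectors, and so it is affine. It follows that $g\perp O_t$ and $\operatorname{dist}(d_1,O_t)>1/3$. Formula (9) still applies, because $Y_3=0$ is optimal. By Proposition 2(i), each truncation has

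$$k\beta-v^{(k)}\ge\tfrac14f_1\varphi(z^*)\sqrt k\qquad\text{for all large }k. \tag{11}$$

We now choose the parameters recursively. Given $\varepsilon_\ell$, proceed as follows.

1. Choose $k_\ell\ge2\ell^2$ with $\varepsilon_\ell\sqrt{k_\ell}\ge\ell^2$.
2. Choose $r_\ell>r_{\ell-1}$, where $r_0=0$, so large that with probability at least $1-1/k_\ell$, none of $k_\ell$ sources makes a class 3 request in slot $r_\ell$ or later.
3. Choose $k_\ell'\ge k_\ell$ at which (11) holds for the $\ell$th truncation.
4. Put $\varepsilon_{\ell+1}=\min\{\varepsilon_\ell/2,\,1/k_\ell'\}$.

At $k=k'_\ell$, the truncation omits at most two requests in expectation. They are independent of all the others, so a seller facing the truncation can simulate them. Restoring them therefore increases the value by at most $2f_2$. For the full source, (11) gives $\limsup_k(k\beta-v^{(k)})/\sqrt k>0$.

At $k=k_\ell$ with $\ell\ge2$, use the following policy. Before slot $r_\ell$, accept up to $\lfloor3k/4-\ell\sqrt k\rfloor$ class 2 requests. At the start of that slot, compute (10) from the pooled counts so far, and reset the class 2 limit to $k$ minus the result. Accept class 1 whenever possible, reject class 3, and always respect capacity.

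Let $B$ be the number of class 2 requests in slot $r_\ell$. Outside an event of probability $O(1/k)$, the initial limit is reached and the computed value equals $D=D_1^{(k)}(\tau)$. The revenue then falls short of $f_1D+f_2(k-D)$, whose mean is $k\beta$, by at most

$$f_1\big(D-k/4-\ell\sqrt k\big)^++f_2\big(k/4-D+\ell\sqrt k+1-B\big)^+ .$$

Both $D/\sqrt k$ and $B/\sqrt k$ have bounded variance, while $ED=k/4$ and $EB\ge\ell^2\sqrt k$. The expected shortfall is thus $o(\sqrt k)$ as $\ell\to\infty$, and the exceptional event costs $O(1)$. Hence $\liminf_k(k\beta-v^{(k)})/\sqrt k=0$.

## 6. CONCLUSIONS

For demand pooled from many independent, identically distributed regular sources, the optimal revenue through order $\sqrt k$ depends on demand only through its means and covariances. Linear forecasts and one increase in each allocation approach that revenue. For irregular sources, nonlinear features of the history can be worth order $\sqrt k$, and the normalized loss can oscillate.

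We have not obtained a rate for the $o(\sqrt k)$ remainder, nor addressed the cost of solving (3) on large networks. The bound in Proposition 1(ii) may be a useful starting point for the first question.
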